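# DISCOUNTED DOMINANCE VERSUS EXPECTED UTILITY FOR NONNEGATIVE COSTS AND AN INTERVAL OF RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonnegative random cost sequences on the dates $0,\dots,T$, where $T\ge2$. Suppose that one sequence is preferred to a benchmark, in the second order dominance of present values, at every discount rate in $[r_-,r_+]$. We study the least factor $\kappa$ by which the benchmark must be inflated so that the preference is always shared by all convex disutilities that respect unanimous comparisons of present values. With $L=T(r_+-r_-)$, an explicit example gives $\kappa\ge\max_{1\le t\le T}(t/T)L^{1-t/T}$. We prove matching upper bounds in two regimes. If $L\to\infty$ and $T/\log L\to\infty$, then $\kappa\sim L/(e\log L)$. If $T$ is fixed and $L\to\infty$, then $\kappa$ is of order $L^{1-1/T}$. When all nonnegative rates are admitted, no finite factor exists, even for three dates. The lower bound also limits how well the implied utilities of Dentcheva and Ruszczyński can approximate concave utilities.

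**Key words:** stochastic orders, discounting, implied utility, risk, stochastic control

**2020 Mathematics Subject Classification:** Primary, 60E15, 90C15; Secondary, 91B16, 93E20

**1. Introduction.** Dentcheva and Ruszczyński [3] studied convex stochastic control problems of the form

$$\max_{z\in Z_0}\ \mathbb E\sum_t X_t(z)\qquad\text{s.t.}\quad \langle\rho,X(z)\rangle\succeq_{(2)}\langle\rho,Y\rangle\ \text{ for all }\rho\in\mathcal D. \tag{1}$$

Here $X(z)$ is the reward sequence produced by a policy $z$, $Y$ is a benchmark, $\mathcal D$ is a family of discount sequences, and $\succeq_{(2)}$ is second order dominance (see [7]). They showed that the order in (1) is generated by the functions

$$\varphi_\lambda(x)=-\int_{\mathbb R\times\mathcal D}(\eta-\langle\rho,x\rangle)_+\,\lambda(d(\eta,\rho)), \tag{2}$$

where $\lambda$ is a finite nonnegative measure. When $\eta$ is restricted to a bounded interval and a Slater-type condition holds, the multiplier of the constraint is such a function, called the implied utility.

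Each function (2) is concave, and it prefers $x$ to $y$ whenever all $\rho\in\mathcal D$ do. Other utilities have these two properties as well, for example the least present value over $\mathcal D$. We ask how far the guarantee of [3] extends to all of them. For nonnegative costs, we measure the loss by the factor $\kappa$ by which the benchmark has to be inflated. For dates $0,\dots,T$, exponential discounting with rates in $[r_-,r_+]$, and $L=T(r_+-r_-)$, we prove that

$$\max_{1\le t\le T}\frac tT\,L^{1-t/T}\ \le\ \kappa\ \le\ (T+1)^4(L+2)^{1-1/T},$$

and that $\kappa\le(1+o(1))L/(e\log L)$ as $L\to\infty$, uniformly in $T$. In particular, for a fixed interval of rates,

$$\kappa\sim\frac{(r_+-r_-)\,T}{e\,\log T}\qquad(T\to\infty).$$

The same bounds hold if arbitrary log-convex discount sequences with one-period rates in $[r_-,r_+]$ are added to the family.

It is known that orders defined by linear scalarizations, as in [4], are weaker than multivariate expected utility orders. Armbruster and Luedtke [1] compare the two as constraints in optimization. Guéant [6] revisits an example of Pinelis and gives further counterexamples for the convex order. Inflation factors appear in van Handel's comparison of subgaussian vectors with a Gaussian one [11]. Unanimity over discount rates is studied by Chambers and Echenique [2] for deterministic streams, and by Whitmeyer [12] for random streams and additive certainty equivalents. We know of no earlier estimate of $\kappa$ for an interval of rates.

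Throughout, $T\ge2$. The unit vectors of $\mathbb R^{T+1}$ are $\mathbf e_0,\dots,\mathbf e_T$, and $\rho^r=(e^{-rt})_{t=0}^T$. A positive sequence $\rho$ is log-convex if $\rho_t^2\le\rho_{t-1}\rho_{t+1}$ for $0<t<T$. A cost sequence is an integrable random vector with values in $\mathbb R_+^{T+1}$.

**2. Discounted dominance for random cost sequences.** Let $\mathcal D\subset\mathbb R_+^{T+1}$. For cost sequences $C$ and $B$ we write $C\preceq_{\mathcal D}B$ if

$$\mathbb E(\langle\rho,C\rangle-\eta)_+\le\mathbb E(\langle\rho,B\rangle-\eta)_+\quad\text{for all }\rho\in\mathcal D,\ \eta\in\mathbb R.$$

This is the constraint in (1) for $X=-C$ and $Y=-B$.

Let $\mathcal F(\mathcal D)$ be the set of convex functions $f:\mathbb R^{T+1}\to\mathbb R$ such that $f(x)\le f(y)$ whenever $\langle\rho,x\rangle\le\langle\rho,y\rangle$ for all $\rho\in\mathcal D$. These functions are nondecreasing in each coordinate. The utility corresponding to the disutility $f$ is $-f(-x)$.

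**Definition 1.** The inflation factor $\kappa(\mathcal D)$ is the infimum of the numbers $\kappa>0$ such that, for all cost sequences $C$ and $B$,

$$C\preceq_{\mathcal D}B\quad\Longrightarrow\quad\mathbb Ef(C)\le\mathbb Ef(\kappa B)\ \text{ for all }f\in\mathcal F(\mathcal D).$$

We put $\kappa(\mathcal D)=\infty$ if there is no such number.

If $\mathcal D$ consists of all nonincreasing sequences in $[0,1]^{T+1}$, then $\kappa(\mathcal D)\le n:=T+1$. Indeed, each $f$ is then a nondecreasing convex function $F$ of the vector $S$ of partial sums. For $S\ge0$ we have $F(S)\le\frac1n\sum_tF(nS_t\mathbf e_t)\le F(nS)$, and the order preserves the expectation inequality for each term of the middle sum. We shall see that exponential discounting behaves differently.

Fix $0\le r_-<r_+<\infty$, put $L=T(r_+-r_-)$, and define

$$\begin{aligned}\mathcal E&=\{\rho^r:\ r_-\le r\le r_+\},\\ \mathcal H&=\{\rho\text{ log-convex}:\ \rho_0=1,\ \ e^{-r_+}\le\rho_t/\rho_{t-1}\le e^{-r_-},\ t=1,\dots,T\}.\end{aligned}$$

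Log-convexity expresses decreasing impatience [10]. The set $\mathcal H$ is compact and convex. The set $\mathcal K$ of positive multiples of its elements is closed under coordinatewise maxima. Unless stated otherwise, we assume that

$$\mathcal E\subseteq\mathcal D\subseteq\mathcal H. \tag{3}$$

The substitution $x_t\mapsto e^{-r_-t}x_t$ shifts all rates by $-r_-$ and preserves log-convexity of discount sequences. In the proofs we therefore take $r_-=0$ and $r_+=L/T$.

Nonnegativity of the costs cannot be dropped. A sequence supported on the dates $0,1$ is determined by its present values at the rates $r_-$ and $r_+$, and its other present values are convex combinations of these two. Let the two values be $(\xi,-\xi)$ for $C$ and $(\xi,\xi)$ for $B$, where $\xi$ is a symmetric random sign. Then the dominance inequalities hold. For the maximum $f$ of the two values, however, $\mathbb Ef(C)=1$ and $\mathbb Ef(\kappa B)=0$.

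**Proposition 1.** *Assume (3). Suppose that $\mathbb Ef(C)\le\mathbb Ef(\kappa B)$ whenever $C\preceq_{\mathcal E}B$ and*

$$f(x)=\max\Big\{0,\ \max_{i\in I}\big(\langle w^i,x\rangle-\eta_i\big)\Big\},\qquad I\text{ finite},\quad w^i\in\mathcal K,\quad\eta_i>0. \tag{4}$$

*Then $\kappa(\mathcal D)\le\kappa$.*

**Proof.** Let $f\in\mathcal F(\mathcal D)$ be nonconstant, with $f(0)=0$, and let $w$ be a subgradient of $f$ at $y$. If $\langle\rho,z\rangle\le0$ for all $\rho\in\mathcal H$, then $\langle w,z\rangle\le f(y+z)-f(y)\le0$. By the bipolar theorem, $w\in\mathcal K\cup\{0\}$.

On $\mathbb R_+^{T+1}$, therefore, $f$ is the supremum of $0$ and countably many functions $\langle w^i,x\rangle-\eta_i$ with $w^i\in\mathcal K$ and $\eta_i\ge0$. Keep the first $m$ of them and add $1/m$ to each $\eta_i$. This gives functions of the form (4) that increase to $f$ on $\mathbb R_+^{T+1}$. Since $C\preceq_{\mathcal D}B$ implies $C\preceq_{\mathcal E}B$, monotone convergence completes the proof. □

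Every function (4) satisfies $\alpha f(x)\le f(\alpha x)$ for $\alpha\ge1$, because it is convex and vanishes at $0$.

**3. The lower bound. Limits of the implied utilities.** The disutility in our example is the largest present value net of a penalty that depends on the rate. This is a variational criterion (see [5]). Lower rates carry much higher penalties, so larger costs are discounted less, as in the magnitude effect [8].

**Theorem 1.** *Let $t\in\{1,\dots,T\}$, $s=t/T$ and $0<\kappa<sL^{1-s}$. There exist cost sequences $C,B$ with finitely many realizations, vanishing outside the dates $0,t,T$, and a function $f$ of the form (4) with all $w^i\in\mathcal E$, such that:*

*(i) $C\preceq_{\{\rho\}}B$ for every log-convex sequence $\rho$;*

*(ii) $\mathbb Ef(C)>\mathbb Ef(\kappa B)$.*

*Consequently, under (3),*

$$\kappa(\mathcal D)\ \ge\ \Lambda(T,L):=\max_{1\le t\le T}\frac tT\,L^{1-t/T}.$$

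**Proof.** Take a positive integer $N$ and a small $\delta\in(0,1/2)$. Put $h=L/(TN)$ and $r_j=(N-j)h$ for $j=0,\dots,N$. Scenario $j\in\{1,\dots,N\}$ has probability $p_j=\delta^{2j}$, and its costs are defined by

$$\begin{aligned}p_jC(j)&=\big(e^{tr_{j-1}}-e^{tr_j}\big)\,\mathbf e_t,\\ p_jB(j)&=sL^{s-1}\big(e^{Tr_{j-1}}-e^{Tr_j}\big)\,\mathbf e_T+(1-s)L^s\,\mathbb 1_{\{j=N\}}\,\mathbf e_0.\end{aligned}$$

Scenario $0$ has the remaining probability and zero costs. For small $\delta$, the number $C_t(j)$ increases with $j$.

To prove (i), normalize $\rho_0=1$, so that $\rho_t\le\rho_T^s$. Let $A=\{j\ge i\}$ with $1\le i\le N$, and put $u=e^{Tr_{i-1}}$. The sums over $A$ telescope. We use $u^s-1\le(u-1)^s$, and then bound $z^s$ by its tangent at $z=L$:

$$\begin{aligned}\mathbb E[\langle\rho,C\rangle\mathbb 1_A]&=\rho_t(u^s-1)\le\big(\rho_T(u-1)\big)^s\\&\le(1-s)L^s+sL^{s-1}\rho_T(u-1)=\mathbb E[\langle\rho,B\rangle\mathbb 1_A].\end{aligned}$$

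The resulting inequality also holds when $A$ is empty or is the whole space. For every $\eta$, the event $A=\{\langle\rho,C\rangle>\eta\}$ is of one of these types. Hence

$$\mathbb E(\langle\rho,C\rangle-\eta)_+=\mathbb E[(\langle\rho,C\rangle-\eta)\mathbb 1_A]\le\mathbb E[(\langle\rho,B\rangle-\eta)\mathbb 1_A]\le\mathbb E(\langle\rho,B\rangle-\eta)_+.$$

To prove (ii), define

$$f(x)=\max\Big\{0,\ \max_{1\le i\le N}\big(\langle\rho^{r_i},x\rangle-\delta^{1-2i}\big)\Big\}.$$

Using the term $i=j$ in scenario $j$, we obtain

$$\mathbb Ef(C)\ge N(e^{th}-1)-N\delta. \tag{5}$$

The sum of the coordinates of $\kappa B(j)$ is at most $K\delta^{-2j}$, where $K$ does not depend on $\delta$. If $\delta\le1/K$, the terms with $i>j$ in $f(\kappa B(j))$ are nonpositive. The terms with $i\le j$ are at most $\kappa\langle\rho^{r_j},B(j)\rangle$, because $r_i\ge r_j$. Thus

$$\mathbb Ef(\kappa B)\le\kappa\big[sL^{s-1}N(e^{Th}-1)+(1-s)L^s\big]. \tag{6}$$

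As $N\to\infty$, we have $N(e^{th}-1)\to sL$, while the right-hand side of (6) tends to $\kappa L^s<sL$. Choosing first $N$ large and then $\delta$ small, we deduce (ii) from (5) and (6). Finally, $f\in\mathcal F(\mathcal D)$ whenever $\mathcal E\subseteq\mathcal D$. □

**Corollary 1.** *(a) If $\mathcal D$ consists of log-convex sequences and contains $\rho^r$ for all $r\ge0$, then $\kappa(\mathcal D)=\infty$. This applies already to $\mathcal D=\{(1,\beta,\beta^2):0<\beta\le1\}$.*

*(b) Assume (3), and let $0<\kappa<\Lambda(T,L)$. There is $f\in\mathcal F(\mathcal E)$ for which no function (2) and no constant $c$ satisfy*

$$f(x)\le c-\varphi_\lambda(-x)\le f(\kappa x)\quad\text{for all }x\ge0. \tag{7}$$

*In particular, no implied utility of problem (1) satisfies (7).*

**Proof.** For (a), apply Theorem 1 with $t=1$ and $r_-=0$, and let $r_+\to\infty$. For (b), take $f,C,B$ from Theorem 1. Integrating the inequalities in (i) gives $\mathbb E\varphi_\lambda(-C)\ge\mathbb E\varphi_\lambda(-B)$. Together with (7), this contradicts (ii). □

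In the model of [3] the first reward is deterministic. The example fits that model if we prepend a period with zero cost and reveal the scenario in the next period.

The dependence of $f$ on the size of the costs is essential in (a). Suppose that $f\in\mathcal F(\mathcal D)$ is positively homogeneous, and let $w^t$ be a subgradient at $\mathbf e_t$. Then $f(x)\le\sum_t\langle w^t,x\rangle\le(T+1)f(x)$ for $x\ge0$, so the factor $T+1$ suffices for this $f$.

**4. Long horizons. The exact constant.** We now show that the example is asymptotically the worst possible when $L\to\infty$ and $T/\log L\to\infty$. The constant $e$ comes from the following inequality.

**Lemma 1.** *For all $\sigma\in(0,1)$ and $\alpha\in\mathbb R$,*

$$\int_{-1/(1-\sigma)}^{1/\sigma}e^{\alpha u}\,du\ge e.$$

**Proof.** By symmetry we may assume $\sigma\ge1/2$. Put $y=(1-\sigma)/\sigma\in(0,1]$ and substitute

$$u(p)=\frac{(1+y)^2p^y-(1+y)}y,\qquad0<p<1.$$

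Then $\int_0^1u\,dp=0$ and $\int_0^1\log u'\,dp=2\log(1+y)+1-y\ge1$. The integral in the lemma equals $\int_0^1\exp(\alpha u+\log u')\,dp$, and Jensen's inequality gives the claim. □

**Theorem 2.** *Under (3), as $L\to\infty$,*

$$\kappa(\mathcal D)\le\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big)\frac L{e\log L},$$

*uniformly in $T$ and $\mathcal D$.*

**Proof.** Let $f$ be given by (4). We shall place an average of convex functions of single present values between $f$ and a dilation of $f$. Put

$$\ell=\log L,\quad M=L/\ell^8,\quad a=\log M,\quad R=\ell a,\quad q=1+1/\ell,\quad\varepsilon=8/\ell^3.$$

We take $L$ so large that $\ell\ge2$, $a\ge1$ and $M\ge e^2a$. For $v\in\mathbb R$ write $\hat x(v)=\sum_te^{-vt/T}x_t$. The values $v\in[0,L]$ correspond to the elements of $\mathcal E$.

*Step 1: exponential minorants.* Call an integer $k$ a level if it lies between the least and the greatest of the numbers $\lceil\log_q\eta_i\rceil$, inclusive. For each level define

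$$h_k(x)=\max\{\langle w^i,x\rangle:\ \eta_i\le q^k\},\qquad c_k(v)=\inf_{x\ge0,\ x\ne0}\frac{h_k(x)}{\hat x(v)}.$$

The functions $c_k$ are positive and nondecreasing in $k$, and

$$c_k(v)\hat x(v)-q^k\le h_k(x)-q^k\le f(x)\qquad(x\ge0). \tag{8}$$

For $x\ge0$, $x\neq0$, the function $-\log\hat x(\cdot)$ is concave with derivative in $[0,1]$. Hence $\psi_k=\log c_k$ is concave, and its right derivative $\psi_k'$ takes values in $[0,1]$.

Let $\eta_i\le q^k$ and fix a date $t$. By log-convexity of $w^i$, there is $v^*\in[0,L]$ with $w^i_\tau\ge w^i_te^{-v^*(\tau-t)/T}$ for all $\tau$. It follows that

$$c_k(v^*)\,e^{-v^*t/T}\ge w^i_t. \tag{9}$$

*Step 2: raising the minorants on a small set.* Call $v\in[0,L]$ regular at level $k$ if $[v-2R,v+2R]\subset[0,L]$ and

$$\psi_k'(v-2R)-\psi_k'(v+2R)\le1/(\ell R).$$

The left-hand side is nonnegative, and its integral over $\mathbb R$ is at most $4R$. By Markov's inequality, the irregular points have measure at most $4R+4\ell R^2\le8\ell^5$. Put $\mu_k(v)=1$ at regular points and $\mu_k(v)=M$ at the others. Then

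$$\frac1L\int_0^L(\mu_k(v)-1)\,dv\le\varepsilon. \tag{10}$$

Define, with the minimum taken over levels,

$$\tilde c_k(v)=\min_{j\ge k}\mu_j(v)c_j(v).$$

These functions are nondecreasing in $k$ and satisfy $c_k\le\tilde c_k\le\mu_kc_k$.

*Step 3: a logarithmic gain.* Let $Q=e^{1-1/\ell}(1-1/\ell)a$. We claim that for every level $k$, every $v^*\in[0,L]$ and every $\theta\in[0,1]$,

$$\int_0^L\tilde c_k(v)e^{-\theta v}\,dv\ge Q\,c_k(v^*)e^{-\theta v^*}. \tag{11}$$

Put $J=[v^*-R,v^*+R]\cap[0,L]$. Suppose first that no point of $J$ is regular at any level $j\ge k$. Then $\tilde c_k=Mc_k$ on $J$. The function $\psi_k(v)-\theta v$ is 1-Lipschitz, and $J$ contains a unit interval with endpoint $v^*$. So (11) holds with the constant $M/e\ge ea\ge Q$.

Otherwise, let $j\ge k$ be the first level at which some point of $J$ is regular. Then $J=[v^*-R,v^*+R]$, and $\tilde c_k\ge\min(Mc_k,c_j)$ on $J$. Put $\sigma=\psi_j'(v^*)$. For $|u|\le R$ we have

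$$c_j(v^*+u)\ge c_k(v^*)e^{\sigma u-1/\ell},\qquad Mc_k(v^*+u)\ge c_k(v^*)e^{a+\min(u,0)}.$$

The first inequality follows from regularity and $c_j\ge c_k$, and the second from $0\le\psi_k'\le1$. Therefore

$$\tilde c_k(v^*+u)\ge c_k(v^*)e^{\sigma u-1/\ell}\quad\text{if }\ |u|\le R,\ \ \sigma u\le a,\ \ -(1-\sigma)u\le a. \tag{12}$$

Let $\bar\sigma$ be the point of $[1/\ell,1-1/\ell]$ nearest to $\sigma$, and let $b=(1-1/\ell)a$. Both $\sigma/\bar\sigma$ and $(1-\sigma)/(1-\bar\sigma)$ are at most $(1-1/\ell)^{-1}$. Thus every $u\in[-b/(1-\bar\sigma),\,b/\bar\sigma]$ satisfies the conditions in (12). By Lemma 1, the integral of $e^{(\sigma-\theta)u}$ over this interval is at least $eb$. This proves (11).

Combining (9) and (11) for each date, we obtain

$$\int_0^L\tilde c_k(v)\hat x(v)\,dv\ge Q\langle w^i,x\rangle\qquad(x\ge0,\ \eta_i\le q^k). \tag{13}$$

*Step 4: the intermediate function.* Define

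$$g(x)=\frac1L\int_0^L\max_k\ \frac{\tilde c_k(v)}{c_k(v)}\big(c_k(v)\hat x(v)-q^k\big)_+\,dv. \tag{14}$$

For each $v$ the integrand is a nonnegative, nondecreasing convex function of $\hat x(v)$. By Tonelli's theorem, $C\preceq_{\mathcal E}B$ implies $\mathbb Eg(\alpha C)\le\mathbb Eg(\alpha B)$ for all $\alpha>0$.

Put $\kappa_0=q(1+\varepsilon)L/Q$. For $i\in I$, choose the level $k$ with $q^{k-1}<\eta_i\le q^k$. By (10) and (13), for $x\ge0$,

$$g(\kappa_0x)\ge\frac{\kappa_0Q}L\langle w^i,x\rangle-(1+\varepsilon)q^k\ge q(1+\varepsilon)\big(\langle w^i,x\rangle-\eta_i\big).$$

Since $g\ge0$, this gives

$$f(x)\le g(\kappa_0x)\qquad(x\ge0). \tag{15}$$

To bound $g$ from above, fix $y\ge0$. If $h_k(y)\le q^k$ at all levels, then $g(y)=0$. Otherwise, let $k$ be the greatest level with $h_k(y)>q^k$. By (8),

$$f(qy)\ge q\,h_k(y)-q^k\ge(q-1)q^k.$$

Put $m=\lceil\ell^2\rceil$. Using (8) again, we bound the term of level $j$ in (14), evaluated at $y$, in three cases.

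- If $j>k$, it vanishes.
- If $k-m\le j\le k$, it is at most $\mu_j(v)f(y)$.
- If $j<k-m$, it is at most $\tilde c_j(v)\hat y(v)\le\tilde c_{k-m}(v)\hat y(v)\le\mu_{k-m}(v)\big(f(y)+q^{k-m}\big)$.

By (10), the maximum of $\mu_j$ over the levels $j\in[k-m,k]$ has average at most $1+(m+1)\varepsilon$ on $[0,L]$. Hence

$$g(y)\le\kappa_1f(qy)\le f(\kappa_1qy),\qquad\kappa_1=\big(1+(m+1)\varepsilon\big)\Big(1+\frac{q^{-m}}{q-1}\Big). \tag{16}$$

Here $\kappa_1=1+O(1/\ell)$, because $q^{-m}\le2^{-\ell}$. If $C\preceq_{\mathcal E}B$, then (15) and (16) yield

$$\mathbb Ef(C)\le\mathbb Eg(\kappa_0C)\le\mathbb Eg(\kappa_0B)\le\mathbb Ef(\kappa_0\kappa_1qB).$$

Finally, $\kappa_0\kappa_1q=(1+O(1/\ell))L/(ea)$ and $a=\ell-8\log\ell$. Proposition 1 completes the proof. □

**Corollary 2.** *Under (3), if $L\to\infty$ and $T/\log L\to\infty$, then $\kappa(\mathcal D)\sim L/(e\log L)$.*

**Proof.** The choice $t=\lceil T/\log L\rceil$ gives $\Lambda(T,L)\ge e^{-(\log L)/T}L/(e\log L)$. Apply Theorems 1 and 2. □

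**5. Fixed horizons. The exact exponent.** For fixed $T$, Theorem 1 with $t=1$ gives $\kappa(\mathcal D)\ge L^{1-1/T}/T$. We show that this exponent cannot be raised.

Write $\Delta U_k=U_k-U_{k-1}$, with $U_0=0$. Summation by parts shows that, for a nonnegative nonincreasing sequence $(y_k)_{k=1}^m$,

$$U_k\le U_k'\ \text{ for all }k\quad\Longrightarrow\quad\sum_ky_k\Delta U_k\le\sum_ky_k\Delta U_k'. \tag{17}$$

**Lemma 2.** *Let $(U_k)_{k=1}^m$ and $(V_k)_{k=1}^m$ be positive and nondecreasing, with $e^{-L}\le V_k/U_k\le1$. Let $(y_k)$ and $(z_k)$ be nonnegative and nonincreasing, and let $0<s<1$. Then*

$$\sum_ky_k^{1-s}z_k^s\,\Delta(U^{1-s}V^s)_k\le2(L+2)^{\max(s,1-s)}\max\Big\{\sum_ky_k\Delta U_k,\ \sum_kz_k\Delta V_k\Big\}.$$

**Proof.** For $i\le k$ we have

$$\sum_{j=i}^k\frac{\Delta V_j}{V_j}\le1+\log\frac{V_k}{V_i}\le1+L+\log\frac{U_k}{U_i}.$$

Multiply by $\Delta U_i$ and sum over $i\le k$. Since $\sum_{i\le k}\Delta U_i\log(U_k/U_i)\le\int_0^{U_k}\log(U_k/u)\,du=U_k$, we get $\sum_{j\le k}U_j\Delta V_j/V_j\le(L+2)U_k$. By (17),

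$$\sum_ky_kU_k\frac{\Delta V_k}{V_k}\le(L+2)\sum_ky_k\Delta U_k.$$

Hölder's inequality now gives

$$\sum_k(y_kU_k)^{1-s}(z_kV_k)^s\frac{\Delta V_k}{V_k}\le(L+2)^{1-s}\Big(\sum_ky_k\Delta U_k\Big)^{1-s}\Big(\sum_kz_k\Delta V_k\Big)^s.$$

Since also $U_k/U_i\le e^LV_k/V_i$, the same bound holds with $\Delta U_k/U_k$ on the left and $(L+2)^s$ on the right. We add the two bounds and use

$$\Delta(U^{1-s}V^s)_k\le U_k^{1-s}V_k^s\Big(1-\frac{U_{k-1}V_{k-1}}{U_kV_k}\Big)\le U_k^{1-s}V_k^s\Big(\frac{\Delta U_k}{U_k}+\frac{\Delta V_k}{V_k}\Big).\qquad\square$$

**Theorem 3.** *Under (3), for all $T\ge2$ and $L>0$,*

$$\frac1T\,L^{1-1/T}\le\kappa(\mathcal D)\le(T+1)^4(L+2)^{1-1/T}.$$

**Proof.** Only the upper bound remains to be proved. Put $n=T+1$ and $A=n^3(L+2)^{1-1/T}$. Let $f$ be given by (4), and let $C\preceq_{\mathcal E}B$. It suffices to show that, for each date $t$,

$$\mathbb Ef(C_t\mathbf e_t)\le\mathbb Ef(AB). \tag{18}$$

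Indeed, convexity and (18), applied to $nC$ and $nB$, give $\mathbb Ef(C)\le\frac1n\sum_t\mathbb Ef(nC_t\mathbf e_t)\le\mathbb Ef(nAB)$.

For a nonnegative integrable variable $Z$ with nonincreasing rearrangement $Z^*$, and for $p\in[0,1]$, we use the classical formula (see [9])

$$S_Z(p):=\int_0^pZ^*(u)\,du=\inf_\eta\{p\eta+\mathbb E(Z-\eta)_+\}.$$

It shows that $S_Z(p)$ is monotone and sublinear in $Z$, and that $S_{\langle\rho,C\rangle}\le S_{\langle\rho,B\rangle}$ for $\rho\in\mathcal E$.

Fix $t$. The function $\zeta\mapsto f(\zeta\mathbf e_t)$ has breakpoints $0<\zeta_1<\dots<\zeta_m$ and vanishes on $[0,\zeta_1]$. After renumbering, it equals $w^k_t\zeta-\eta_k$ between $\zeta_k$ and $\zeta_{k+1}$, where $\zeta_{m+1}=\infty$. Both $w^k_t$ and $\eta_k$ increase with $k$. Let $W^k\in\mathcal K$ be the coordinatewise maximum of $w^1,\dots,w^k$, and put $W^0=0$. Then $W^k_t=w^k_t$, and $f(\zeta\mathbf e_\tau)\ge W^k_\tau\zeta-\eta_k$ for all $\tau$ and $\zeta\ge0$.

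Put $p_k=P[C_t>\zeta_k]$, $p_{m+1}=0$, $x_k=S_{C_t}(p_k)$ and $y_{k\tau}=S_{B_\tau}(p_k)$. With differences taken in $k$, define

$$\Pi=\sum_k\eta_k(p_k-p_{k+1}),\qquad N_\tau=\sum_ky_{k\tau}\,\Delta W^k_\tau,\qquad N=\max_\tau N_\tau.$$

Integrating over the intervals $(p_{k+1},p_k)$ and summing by parts, we get

$$\mathbb Ef(C_t\mathbf e_t)=\sum_kx_k\,\Delta W^k_t-\Pi,\qquad\mathbb Ef(AB)\ge\int_0^1f(AB_\tau^*(u)\mathbf e_\tau)\,du\ge AN_\tau-\Pi.$$

Thus (18) will follow from

$$\sum_kx_k\,\Delta W^k_t\le AN. \tag{19}$$

The dominance relation and the properties of $S$ give

$$x_k\le\sum_\tau e^{-r(\tau-t)}y_{k\tau}\quad\text{for all }r\in[0,r_+]. \tag{20}$$

Let $\beta_k$ be the largest of the numbers

$$y_{k\tau}\ \ (\tau\le t),\qquad e^{-r_+(\tau-t)}y_{k\tau}\ \ (\tau>t),\qquad y_{k\tau'}^{1-s}y_{k\tau}^{s}\ \ (\tau'<t<\tau), \tag{21}$$

where $s=(t-\tau')/(\tau-\tau')\in[1/T,1-1/T]$.

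Consider the intervals $\{r\in\mathbb R:e^{-r(\tau-t)}y_{k\tau}\le\beta_k\}$, one for each $\tau$. The interval for $\tau=t$ is all of $\mathbb R$. Those with $\tau<t$ contain $0$, and those with $\tau>t$ contain $r_+$. The intervals for $\tau'<t<\tau$ meet, because $y_{k\tau'}^{1-s}y_{k\tau}^s\le\beta_k$. So these intervals and $[0,r_+]$ intersect pairwise, and hence have a common point. Using that point in (20), we obtain $x_k\le n\beta_k$.

We bound $\beta_k$ by the sum of the numbers (21), each of which is nonincreasing in $k$. Since $W^k\in\mathcal K$, we have in the three cases, respectively,

$$W^k_t\le W^k_\tau,\qquad W^k_t\le e^{r_+(\tau-t)}W^k_\tau,\qquad W^k_t\le(W^k_{\tau'})^{1-s}(W^k_\tau)^s.$$

By (17), each of the $n$ expressions of the first two types contributes at most $N$ to $\sum_k\beta_k\Delta W^k_t$. There are at most $T^2/4$ expressions of the third type. By (17) and Lemma 2, each of them contributes at most $2(L+2)^{1-1/T}N$. Therefore

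$$\sum_kx_k\,\Delta W^k_t\le n\Big(n+\frac{T^2}2(L+2)^{1-1/T}\Big)N\le AN.$$

This is (19), and Proposition 1 completes the proof. □

For $L\ge1$, the two bounds in Theorem 3 differ by a factor of at most $3T(T+1)^4$. We have not determined the exact asymptotic constant for a fixed horizon.
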